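# A Short Proof of the Memory Lower Bound from Strong $k$-Contextuality

Claude

*Autonomous unpublished manuscript*

**Abstract—** Teo *et al.* showed that a hidden Markov model needs at least $k$ states to simulate a strongly $(k-1)$-contextual empirical model to finite relative entropy. Their proof tracks the distribution of the latent state after every context and decomposes the subsequent output as a mixture. We give a proof that follows one run on one context. If a model has too few states, its emission probabilities alone single out a context on which repeating one token exposes an error. The same test shows that the error has probability at least $1/(2|C|)$, where $C$ is that context.

**Index Terms—** contextuality, hidden Markov models, memory lower bounds

## I. Introduction

A memory advantage for quantum sequence models can only be established against a classical lower bound. *Contextuality*, the failure of local statistics to come from one global assignment of values, is a recurring source of such bounds [1]–[4]. Working in the sheaf framework of Abramsky and Brandenburger [5], Teo *et al.* [6] introduced *strong $k$-contextuality*. Their main theorem [6, Lemma 1] uses it to bound from below the number of states of a hidden Markov model (HMM).

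We reprove that theorem directly from the definitions. Each state is recorded as a table with one possible answer for each token. If there are too few tables, some context rules out all of them. We present that context to the model and then repeat a single token.

The ingredients have precedents. The closest is due to Kleinmann *et al.* [1, Appendix C, Rule 5]. For deterministic automata simulating the Peres–Mermin square, they observe that measuring a whole row or column must lead to a state whose table satisfies it. The number of assignments needed to satisfy each constraint at least once is the covering number studied by Dinur and Kol [7], and the rank of contextuality [8] is a probabilistic relative. Yang [9, Sec. 6.1] bounds memory by the covering number for simulators that are assumed to answer from one global assignment at a time. Our contribution is to show that the observation of [1], applied to a single run of an arbitrary stochastic model, proves the theorem of [6] and also gives a version that tolerates errors.

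Sec. II fixes notation, and Sec. III contains the definition and the proof. Sec. IV compares the argument with the original. The notation of [6] also admits a reading outside the sheaf framework, and the Appendix proves the bound under that reading as well.

## II. Background

### A. Hidden Markov models

Let $X$ and $O$ be finite sets of input and output tokens. An HMM has a finite state space $\Lambda$. On receiving $x\in X$ in state $\lambda$, it answers $o\in O$ with probability $q(o\mid\lambda,x)$. It then moves to state $\lambda'$ with probability $t(\lambda'\mid\lambda,x,o)$. A *run* on an input word is a sequence of states and answers, ending with the state reached after the last token.

### B. The contextuality framework

An *empirical model* [5] consists of a cover $\mathcal M$ of $X$ by nonempty subsets, called *contexts*, and a distribution $e_C$ on assignments $s\in O^C$ for each $C\in\mathcal M$. The $e_C$ are required to have equal marginals on overlaps, although our proof does not use this.

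For a word $\boldsymbol x=(x_1,\dots,x_\ell)$ over $C$, the target distribution is

$$
e_C(\boldsymbol o\mid\boldsymbol x)=\Pr_{s\sim e_C}\big[\,s(x_i)=o_i\text{ for all }i\,\big]. \tag{1}
$$

A distribution $p$ on global assignments $g\in O^X$ defines $p(\boldsymbol o\mid\boldsymbol x)$ in the same way.

## III. Strong $k$-contextuality

### A. Definition

For $P\subseteq\mathcal M$, let $S_e^P$ be the set of distributions $p$ on $O^X$ such that

$$
\operatorname{supp}p(\cdot\mid\boldsymbol x)\subseteq\operatorname{supp}e_C(\cdot\mid\boldsymbol x) \tag{2}
$$

for every $C\in P$ and every word $\boldsymbol x$ over $C$. The model is *strongly $k$-contextual* if every partition of $\mathcal M$ into at most $k$ parts has a part $P$ with $S_e^P=\varnothing$. This is the condition written $N_e^k=0$ in [6].

### B. Proof of the memory lower bound

In the simulation task, the HMM receives a word $\boldsymbol x$ over a context $C$. Write $p_C(\cdot\mid\boldsymbol x)$ for the distribution of its answers. We allow the initial state to be drawn from any distribution $\mu_C$, which may depend on $C$. This includes a fixed initial state. It also includes the convention of [6, Eq. (22)], in which the HMM has already read $C$ once before its answers are scored.

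The HMM *simulates the model to finite relative entropy* if

$$
\sum_{\boldsymbol o}p_C(\boldsymbol o\mid\boldsymbol x)\ln\frac{p_C(\boldsymbol o\mid\boldsymbol x)}{e_C(\boldsymbol o\mid\boldsymbol x)}<\infty
$$

for every $C$ and every word $\boldsymbol x$ over $C$. Ref. [6] asks that the sum of these nonnegative quantities over $\boldsymbol x$ be finite, which implies our condition. In either case,

$$
p_C(\boldsymbol o\mid\boldsymbol x)>0\ \Longrightarrow\ e_C(\boldsymbol o\mid\boldsymbol x)>0. \tag{3}
$$

**Lemma 1** (The memory bound of Teo *et al.*). *If an empirical model is strongly $(k-1)$-contextual, then no HMM with fewer than $k$ states simulates it to finite relative entropy.*

The idea is that an HMM which has answered a whole context may be asked any of its tokens again. Its current state must therefore hold a valid set of answers for that context.

*Proof.* Suppose that an HMM with $|\Lambda|<k$ simulates the model. For each state $\lambda$ and token $x$, pick an answer $g_\lambda(x)$ with $q(g_\lambda(x)\mid\lambda,x)>0$. Some context $C$ satisfies

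$$
e_C(g_\lambda|_C)=0\quad\text{for all }\lambda\in\Lambda. \tag{4}
$$

Otherwise, labeling each context $C$ by a state with $e_C(g_\lambda|_C)>0$ would split $\mathcal M$ into fewer than $k$ parts, with the point mass at $g_\lambda$ lying in $S_e^P$ for the part $P$ labeled $\lambda$.

Feed the HMM the tokens of $C$, once each. Take any run of positive probability, with answers $s\in O^C$ and final state $\lambda$. By (3), $e_C(s)>0$, so by (4), $s(x)\ne g_\lambda(x)$ for some $x\in C$. Append this $x$ to the input. With positive probability, the HMM follows the same run and then answers $g_\lambda(x)$, giving two different answers to $x$. By (1), that output has probability zero under $e_C$, contradicting (3). ∎

The proof invokes (3) only for words of length $|C|$ and $|C|+1$.

### C. Tolerance to errors

Lemma 1 leaves open how rare the impossible output might be. Choosing the tables more carefully answers this. A bound with errors for a different, graph-based task appears in [4, Theorem 3].

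**Lemma 2** (Too few states force a noticeable error). *Suppose an empirical model is strongly $(k-1)$-contextual and an HMM has fewer than $k$ states. Then there are a context $C$ and a word $\boldsymbol x$ over $C$ of length $|C|+1$ on which the output lies outside $\operatorname{supp}e_C(\cdot\mid\boldsymbol x)$ with probability at least $1/(2|C|)$.*

*Proof.* Let $g_\lambda(x)$ be a most likely answer to $x$ in state $\lambda$, so that any other answer has probability at most $1/2$. Choose $C$ satisfying (4), whose derivation used only $|\Lambda|<k$ and strong $(k-1)$-contextuality. Feed the HMM the tokens of $C$ in a fixed order, followed by an independent uniformly random $x\in C$. Condition on the first $|C|$ answers $s$ and on the state $\lambda$ reached after them.

If $e_C(s)=0$, the output is already outside the support. Otherwise, $s(x)\ne g_\lambda(x)$ with probability at least $1/|C|$. For such an $x$, the last answer differs from $s(x)$ with probability at least $1/2$. The overall error probability is thus at least $1/(2|C|)$, and by averaging the same holds for some fixed $x$. ∎

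On this word, the total variation distance from the target is therefore at least $1/(2|C|)$.

## IV. Discussion

The proof in [6], the only earlier proof of the general theorem that we know of, is also elementary, and both arguments attach one witness to each state. They differ in the witness and in what has to be checked about it.

In [6], the witness is the joint law of all future answers from a state. To use it, that proof introduces the marginal distribution of the latent state after each context and builds a partition recursively from the supports of these marginals. It then writes $p_C$ as a mixture of the future laws and chains two support inclusions. It concludes through the count $N_e^k$ and its monotonicity in $k$.

Here the witness is a table read off from the one-step emission rule $q$. The hard context is chosen before the HMM runs, and one run on it gives the contradiction. No latent marginal, multi-step law or mixture is computed, and the transition rule $t$ never appears.

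The tables are also global assignments by construction. The future laws used in [6] are families of conditional distributions, which that proof does not show to come from distributions on $O^X$. The argument above needs no such further step.

Neither proof says whether a small quantum model exists for a given task. A memory separation still requires a separate quantum construction, such as that of [3].

## Appendix

### A. Arbitrary conditional distributions

We have read the distributions of [6] in the sense of [5]. This matches the identification in [6] of $k=1$ with strong contextuality, its GHZ example, and its use of global value assignments. Its notation would also allow the $e_C(\cdot\mid\boldsymbol x)$, and the $p(\cdot\mid\boldsymbol x)$ in (2), to be arbitrary distributions, one for each admissible input $\boldsymbol x$. Lemma 1 holds under that reading too, whether or not inputs may repeat tokens.

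First suppose that the $e_C$ agree on overlaps, as [6, Eq. (5)] requires. Set $p(\cdot\mid\boldsymbol x)=e_C(\cdot\mid\boldsymbol x)$ for any context $C$ containing the tokens of $\boldsymbol x$, and define it arbitrarily if there is none. This $p$ is well defined and lies in $S_e^{\mathcal M}$. No model is then strongly $(k-1)$-contextual for $k\ge2$, so there is nothing to prove.

Now drop agreement on overlaps, as the translation example of [6] does, and suppose $|\Lambda|<k$. Index the tables by whole inputs: let $g_\lambda(\boldsymbol x)$ be an output string that the HMM can produce on $\boldsymbol x$ from state $\lambda$. The point masses at these strings form an admissible $p$. The labeling argument for (4) therefore gives a context $C$ such that every $\lambda$ has an input $\boldsymbol x$ over $C$ with

$$
e_C\big(g_\lambda(\boldsymbol x)\mid\boldsymbol x\big)=0.
$$

Any $\lambda$ with $\mu_C(\lambda)>0$ then violates (3). This variant is in substance the argument of [6], in contrapositive form and with point masses as witnesses.

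### B. The repeated token is necessary

The task in [6] does not require the tokens of an input to be distinct, and the proof there also presents tokens of $C$ after $C$ has been read. In the sheaf framework, the theorem would be false if only words without repetition were scored.

Take $X=\{1,\dots,5\}$ and $O=\{0,1\}$. Let every pair of tokens be a context, with $e_C$ uniform on the two nonconstant assignments. All single-token marginals are uniform, so this is an empirical model.

The model is strongly $2$-contextual. Otherwise, choosing an assignment in the support of a member of $S_e^P$ for each part $P$ would give $g,h\in O^X$ such that every pair is separated by $g$ or by $h$. The map $x\mapsto(g(x),h(x))$ would then inject five points into four.

Now consider the two-state HMM that outputs its current bit and then flips it. From either initial state, it satisfies (3) on every word without repetition over a context. Every proof of Lemma 1 in the sheaf framework must therefore score a word with a repeated token, and the proof above repeats exactly one.
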